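# The Exact Limit of Multi-Head Softmax Attention for In-Context Learning: Beyond One Gradient Step, Short of Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest loss that one layer of multi-head softmax attention can reach on in-context multi-task linear regression, when dimension and context length grow proportionally. The number of heads and the weights are unrestricted. The answer is an explicit continued fraction. For a single task it equals the loss of one step of gradient descent, and we prove this up to a factor $1-2/d$ at every dimension $d$ and context length. For two or more tasks it is strictly smaller than the loss of one step, although the tasks are independent. In every case it is strictly larger than the Bayes risk. Gradient flow on the output weights of polynomially many random heads comes arbitrarily close to the optimum. We also find the exact optimum for attention with query biases. The lower bounds follow from two differential identities that every sum of heads satisfies. The upper bounds combine finitely many softmax temperatures, using Hölder's theorem on the Gamma function.

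## 1 Introduction

A transformer performs in-context learning (ICL) when it infers a prediction rule from examples in its prompt. Linear regression is the standard test case (Garg et al., 2022). For one layer of *linear* attention the best predictor is known: it takes one step of gradient descent (GD) on the examples (Mahankali et al., 2023; Ahn et al., 2023).

Softmax attention is less well understood. Chen, Sheen, Wang and Yang (2024) analyzed gradient flow for a multi-head softmax layer on multi-task regression, and asked whether the trained model is optimal within the architecture. They proved optimality up to a constant factor for identical tasks and as many heads as tasks, among weights that are decomposable, equiangular and bounded. With many more heads than tasks, their effective lower bound is the Bayes risk, which is far from their upper bound at high signal-to-noise ratio.

The unrestricted problem is hard because each new softmax head enlarges the model class, and heads with large weights can cancel one another to high order. This leaves three questions:

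**(a)** What is the smallest loss that one layer can reach?

**(b)** Is one step of GD the ceiling, as it is for linear attention?

**(c)** Can sufficiently many heads reach the Bayes risk?

We answer all three in the model of Chen et al. (2024), with the Gaussian prior used in their lower bound.

**Main Contributions.**

1. We compute the optimal loss over all weights and all numbers of heads (Theorem 3.1). It always exceeds the Bayes risk, and it beats one step of GD exactly when there are at least two tasks (Corollary 3.2).
2. For a single task, we prove a non-asymptotic bound: no softmax layer improves on one step of GD by more than a factor $1-2/d$ (Theorem 3.3).
3. We show that gradient flow on the output weights of polynomially many random heads gets within any fixed $\epsilon$ of the optimum (Theorem 3.4).
4. We find the optimum with query biases, which beats one step of GD even for one task (Theorem 4.1). With or without biases, a constant improvement over one step needs $\Omega(d)$ heads (Proposition 4.2).

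### 1.1 Our Approach: Identities That Survive Any Number of Heads

Approximating each head separately cannot give a lower bound at unbounded width, since cancellation can amplify the neglected terms. We use exact linear identities instead.

1. A head is a directional derivative of a log-sum-exp function of the scores. Its second derivatives in the prompt therefore have an extra symmetry.
2. The scores do not change when the prompt is scaled up and the query is scaled down.

Both properties pass to sums of heads. In a Hermite basis they reduce the loss to a tridiagonal quadratic form. We then show that softmax attention faces no further obstruction.

**Theorem 1.1 (Informal).** *With at least two tasks, in the proportional limit,*
$$\text{Bayes risk}\;<\;\text{best loss of one softmax layer}\;<\;\text{loss of one GD step},$$
*and the middle quantity is given by an explicit continued fraction. With one task, the second inequality becomes an equality.*

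**Organization of the paper.** Section 2 defines the model. Section 3 states the main results and sketches their proofs. Section 4 gives extensions. Complete proofs are in the appendices.

### 1.2 Related Work

The link between attention and GD was developed by von Oswald et al. (2023). Its optimality and learnability for one linear layer were proved by Mahankali et al. (2023), Ahn et al. (2023) and Zhang et al. (2024). For softmax attention, Cui et al. (2024) showed that two heads outperform one. He et al. (2025) showed that heads of opposite signs approximate a debiased GD step, and studied how heads are shared among tasks. Our upper bounds with few heads are a version of their construction. These softmax analyses concern structured families of weights. Deep transformers can approximate ridge regression (Bai et al., 2023).

Barnfield et al. (2026) proved that a single attention layer is not Bayes optimal in a multi-modal model. Their result takes the context length to infinity at fixed weights and relies on a covariance that varies across prompts. Ours holds for isotropic covariates, uniformly over the weights. Sanford et al. (2023) and Amsel et al. (2025) gave size-dependent lower bounds for other tasks.

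Several of our tools are known. Ramsauer et al. (2021) used the fact that attention is the gradient of log-sum-exp. Our derivative symmetry is a form of the ultrahyperbolic equation of John (1938). Fu et al. (2023) studied attention with random frozen keys and queries. Ghorbani et al. (2021) showed that random features in high dimension see only low-degree components, an idea we use in Appendix E.

## 2 Preliminaries

### 2.1 One-Layer Multi-Head Softmax Attention

A prompt has $L$ tokens $z_l=(x_l,y_l)\in\mathbb R^{d+I}$, which form the columns of $Z$, and a query $q\in\mathbb R^d$. A layer with $H$ heads predicts
$$\hat y_q=\sum_{h=1}^H U^{(h)}Z\,\mathrm{softmax}\big(Z^\top W^{(h)}q\big),\qquad U^{(h)}\in\mathbb R^{I\times(d+I)},\quad W^{(h)}\in\mathbb R^{(d+I)\times d}.\tag{1}$$
Here $U^{(h)}$ is the product of the output and value matrices, and $W^{(h)}$ is the product of the key and query matrices. Both are arbitrary. In particular, scores may depend on labels and values may depend on covariates.

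### 2.2 In-Context Learning of Multi-Task Linear Regression

**Assumption 2.1 (Data).** Let $d=d_1+\dots+d_I$ and $G=d^{-1/2}\Phi\,\mathrm{diag}(g_1,\dots,g_I)\Psi^\top$, where $\Phi,\Psi$ are fixed orthogonal matrices and $g_i\sim\mathcal N(0,\lambda_iI_{d_i})$ with $\lambda_i>0$. The covariates $x_l$ and the query $q$ are $\mathcal N(0,I_d)$. The labels are $y_l=G^\top x_l+\varepsilon_l$ with $\varepsilon_l\sim\mathcal N(0,\sigma^2I_I)$. The vectors $g_i,x_l,\varepsilon_l,q$ are all independent.

The loss is $\mathcal L=\mathbb E|\hat y_q-G^\top q|^2$. Let $\mathcal L_H$ be its infimum over the weights in (1), and let $\mathcal L_\infty=\inf_H\mathcal L_H$.

**Assumption 2.2 (Scaling).** The numbers $I$, $\lambda_i$ and $\sigma>0$ are fixed. As $d\to\infty$, we have $d_i/d\to\pi_i>0$ and $L/d_i\to\alpha_i\in(0,\infty)$.

Put $\phi_i=1+\sigma^2/(\lambda_i\pi_i)$. Every limiting loss below has the form $\sum_i\lambda_i\pi_iR_i$, where $R_i$ is the normalized loss of task $i$. Three known values of $R_i$ serve as benchmarks:
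$$R_{\rm GF}=\frac{e\phi}{\alpha+e\phi},\qquad R_{\rm GD}=\frac{\phi}{\alpha+\phi},\qquad R_{\rm Bayes}=1-\frac{2\alpha}{\alpha+\phi+\sqrt{(\alpha+\phi)^2-4\alpha}}.$$
The first belongs to the trained model of Chen et al. (2024), and the second to one GD step with the best step size. The third belongs to the posterior mean and follows from the Marchenko–Pastur law.

## 3 Optimality at Unbounded Width

### 3.1 The Exact Optimal Loss

For $p\in[0,1]$ define
$$R(\alpha,\phi,p)=1-\cfrac{\alpha}{A_0-\cfrac{B_1}{A_1-\cfrac{B_2}{A_2-\cdots}}},\qquad A_k=\phi+\alpha\,\frac{1+2kp}{2k+1},\qquad B_k=\alpha p\,\frac{2k}{2k+1}.\tag{2}$$
Appendix C shows that the fraction converges for $\phi>1$.

**Theorem 3.1 (Optimal loss).** *Under Assumptions 2.1 and 2.2,*
$$\lim_{d\to\infty}\mathcal L_\infty=\mathcal L^\star:=\sum_{i=1}^I\lambda_i\pi_i\,R(\alpha_i,\phi_i,1-\pi_i).$$

The infimum is taken before the limit, so the number of heads and the weights may grow arbitrarily fast with $d$.

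**Corollary 3.2 (Separations).** *For $\alpha>0$, $\phi>1$ and $0<p\le1$,*
$$R_{\rm Bayes}<R(\alpha,\phi,1)\le R(\alpha,\phi,p)<R(\alpha,\phi,0)=R_{\rm GD}.$$
*As $\alpha\to\infty$ with $\phi,p$ fixed,*
$$R(\alpha,\phi,p)=\frac1\alpha\Big(\phi-1+\frac1{1+2p}\Big)+O(\alpha^{-2}),\qquad R_{\rm Bayes}=\frac{\phi-1}{\alpha}+O(\alpha^{-2}).$$

For long contexts, width therefore removes at most two thirds of the gap between one GD step and Bayes. At $\alpha=4$ and $\phi=1.1$, the formulas give the following values.

| Predictor | Normalized loss |
|---|---|
| Trained model of Chen et al. (2024) | 0.428 |
| One GD step, and best layer for one task ($p=0$) | 0.216 |
| Best layer for two equal tasks ($p=1/2$) | 0.146 |
| Best layer for many tasks ($p\to1$) | 0.109 |
| Bayes | 0.032 |

**Independent Tasks Help Each Other.** The parameter $p=1-\pi_i$ is the fraction of coordinates that are irrelevant to task $i$. They carry no information about that task, yet they lower its optimal loss.

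To see why, let $X_1$ hold the task's covariates and $X_0$ the others. A second GD step needs the matrix $X_1X_1^\top X_1$. The derivative symmetry forces it to appear together with $\frac12\|X_1\|_F^2X_1$, whose coefficient has a large mean. The scaling symmetry prevents the layer from subtracting this mean accurately, because the layer sees only $|q|^2\|X_1\|_F^2$ and $|q|$ fluctuates. The other tasks supply $|q|^2\|X_0\|_F^2$, which fluctuates in the same way and can be subtracted instead.

### 3.2 The Single-Task Case: One Gradient Step Is Optimal

**Theorem 3.3.** *Let $I=1$ in Assumption 2.1, with any $d,L\ge1$ and $\sigma\ge0$. Put $\xi=\sigma^2d/\lambda_1$, and let*
$$\mathcal L_{\rm GD}=\lambda_1\frac{d+1+\xi}{d+L+1+\xi}$$
*be the loss of one GD step with the best step size. Then*
$$\Big(1-\frac2d\Big)\mathcal L_{\rm GD}\le\mathcal L_\infty\le\mathcal L_2\le\Big(1+\frac1{d+L}\Big)\mathcal L_{\rm GD}.$$

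This is the softmax counterpart of the optimality theorems for linear attention.

### 3.3 Reaching the Optimum by Gradient Flow

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, for each $\epsilon>0$ there are constants $C,J$ and inverse temperatures $r_0,\dots,r_J\in[0,C\sqrt{\log L}]$ with the following property. Draw $H\ge d^C$ independent heads*
$$W^{(h)}=\frac{r^{(h)}}d\begin{bmatrix}\Xi^{(h)}\\0\end{bmatrix},$$
*where $\Xi^{(h)}\in\mathbb R^{d\times d}$ has i.i.d. standard Gaussian entries and $r^{(h)}$ is an independent uniform choice among the $r_i$. With probability tending to one, gradient flow on $\mathcal L$ over $\{U^{(h)}\}$ converges from every starting point to a model with loss at most $\mathcal L^\star+\epsilon$.*

By Theorem 3.1, training the keys and queries or adding heads can then gain at most $\epsilon+o(1)$.

### 3.4 Proof Sketch

**Lower bound.** We project the output for one task onto predictors $q^\top M(X)y$. This does not increase the loss. The derivative symmetry makes $M$ curl-free in the token indices, and the scaling symmetry makes it asymptotically harmonic. After averaging over rotations, one direction remains in each odd Hermite degree. The loss couples only neighboring directions, and minimizing it gives (2).

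**Upper bound.** Each remaining direction is an average of random heads in which softmax is replaced by a polynomial. We match this polynomial, up to a high Hermite degree, by a combination of softmax functions at different temperatures. Averaging over random heads suppresses the unmatched degrees. The main difficulty is to show that the matching equations have a solution of polylogarithmic size. We expand them in powers of $1/\log L$ at inverse temperatures above $\sqrt{2\log L}$. The coefficients involve derivatives of $\log\Gamma$, and Hölder's theorem lets us treat these as free variables.

## 4 Extensions

### 4.1 Query Biases

Many implementations add a bias to the query projection, which replaces $W^{(h)}q$ in (1) by $W^{(h)}q+b^{(h)}$. This removes the scaling symmetry but keeps the derivative symmetry.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the optimal loss over all layers with query biases converges to $\sum_i\lambda_i\pi_iR(\alpha_i,\phi_i,1)$. For each $\epsilon>0$, polynomially many heads reach this value within $\epsilon$.*

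### 4.2 Layers with Few Heads

**Proposition 4.2.** *Under Assumption 2.1, put $\xi_i=\sigma^2d/\lambda_i$. If $\min_id_i\ge2H+4$, then every layer with $H$ heads, with or without query biases, satisfies*
$$\mathcal L\ge\sum_{i=1}^I\frac{\lambda_id_i}{d}\Big(1-\frac{L}{d_i+L+\xi_i-2H-3}\Big).$$
*If Assumption 2.2 also holds and $I+1\le H=o(d)$, the optimal loss converges to $\sum_i\lambda_i\pi_iR_{\rm GD}(\alpha_i,\phi_i)$.*

### 4.3 Other Attention Functions

The lower bounds use only that softmax is the gradient of a smooth function whose derivatives grow at most polynomially. They therefore also cover linear and polynomial attention, sigmoid attention, additive positional biases in the scores, and layers that mix these.

## 5 Conclusion and Future Work

We found the exact loss of the best softmax attention layer for in-context linear regression. One GD step is optimal when there are few heads, or when there is one task and no bias. Otherwise enough heads do strictly better, but they never reach the Bayes risk.

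Our proof does not show how large $d$ must be before the improvement appears, and the number of heads needed is located only between $\Omega(d)$ and a polynomial. Theorem 3.4 trains only the output weights, and we do not know whether joint training reaches the same loss. The corresponding limits for nonlinear tasks and for two layers are also open.

## Appendix A. Additional Notations and Organization of the Appendices

We write $|\cdot|$ for the Euclidean or Frobenius norm. For random matrices, $\langle M,N\rangle=\mathbb E\,\mathrm{tr}(M^\top N)$ and $\|M\|^2=\langle M,M\rangle$. Constants may depend on fixed degrees and on the limits in Assumption 2.2, but not on $d$, $H$ or the weights. "Polylog" means at most $(\log L)^C$.

**Wick calculus.** For a polynomial $P$ in standard Gaussian variables $x$, put ${:}P{:}=e^{-\Delta/2}P$. Let $(P,P')=P(\partial)P'(0)$, summed over entries for arrays. Multiplication by $x_a$ and $\partial_a$ are adjoint for this product. We use the standard identities (Janson, 1997)
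$$\langle{:}P{:},{:}P'{:}\rangle=(P,P'),\qquad x_a\,{:}P{:}={:}x_aP+\partial_aP{:},\qquad\mathbb E[f\,{:}P{:}]=\mathbb E[P(\partial)f].\tag{3}$$
The $n$-th Hermite component of $f$ is ${:}(\mathbb E\nabla^nf)(x,\dots,x){:}/n!$. Every function that we integrate by parts against a Gaussian is smooth, with derivatives of polynomial growth.

**The problem for one task.** Absorb $\Phi$ and $\Psi$ into the weights. This preserves the law of the heads in Theorem 3.4. Fix a task, call it task 1, and multiply its label by $\sqrt{d/\lambda_1}$. Its labels become
$$y=X_1^\top\beta+\sqrt\xi\,\varepsilon\in\mathbb R^L,\qquad\xi=\sigma^2d/\lambda_1,$$
where $X_1\in\mathbb R^{d_1\times L}$, $\beta$ and $\varepsilon$ are standard Gaussian. Let $\bar q$ be the first $d_1$ coordinates of $q$, and let $F$ be the rescaled output for this task. The task contributes $(\lambda_1d_1/d)\,\mathcal R(F)$ to the loss, where
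$$\mathcal R(F)=\mathbb E(F-\beta^\top\bar q)^2/d_1.$$

For lower bounds, condition on the other tasks' coefficients. Let $X_0\in\mathbb R^{d_0\times L}$ collect their covariates and standardized noises, so $d_0=d-d_1+I-1$. Their labels are linear in $X_0$. With $X=[X_1;X_0]$, and now $Z=[X;y^\top]$, we get
$$F=\sum_hv_h^\top Z\,\mathrm{softmax}(Z^\top\theta_h),\qquad\theta_h=W_hq+b_h,\tag{4}$$
where $b_h=0$ in the model without biases. Our bounds are uniform over (4), so they survive averaging over the conditioning.

For upper bounds, $X_0$ holds only the other covariates, and $d_0=d-d_1$. In both cases Assumption 2.2 gives $L/d_1\to\alpha$, $\xi/d_1\to\phi-1$ and $d_0/(d_0+d_1)\to p=1-\pi_1$.

**Roadmap.** Appendix B proves the two identities and Theorem 3.3. Appendix C proves the asymptotic lower bounds. Appendix D combines temperatures. Appendix E proves the upper bounds. Appendix F proves Corollary 3.2 and Proposition 4.2.

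## Appendix B. Two Identities

For $F$ as in (4), define
$$M(X)=\mathbb E[\bar q\,(\nabla_yF)^\top\mid X]\in\mathbb R^{d_1\times L},\qquad\mathcal Q(M)=\frac{\|MX_1^\top-I_{d_1}\|^2+\xi\|M\|^2}{d_1}.$$
Note that $\mathcal Q(M)=\mathcal R(\bar q^\top M(X)y)$. Write $\partial_{al}=\partial/\partial X_{al}$.

**Lemma B.1.**

1. $\mathcal R(F)\ge\mathcal Q(M)$.
2. *$M$ is curl-free: $\partial_{am}M_{il}=\partial_{al}M_{im}$ for all $a,i,l,m$.*
3. *Without biases, $F$ as a function of $(X,\beta,\varepsilon,q)$ satisfies*
$$(X\cdot\nabla_X+\varepsilon\cdot\nabla_\varepsilon-q\cdot\nabla_q)F=F.\tag{5}$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E[\bar q\beta^\top F\mid X]=MX_1^\top,\qquad\mathbb E[\bar q\varepsilon^\top F\mid X]=\sqrt\xi\,M.\tag{6}$$
Given $X$, the variables $\bar q_i\beta_a$ and $\bar q_i\varepsilon_l$ are orthonormal. Bessel's inequality for $F-\beta^\top\bar q$ proves part 1.

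Let $f(s)=\log\sum_le^{s_l}$. The derivative
$$\frac{\partial^2f(Z^\top\theta)}{\partial Z_{al}\,\partial Z_{bm}}=\theta_a\theta_b\,(\partial_l\partial_mf)(Z^\top\theta)$$
is symmetric in $(l,m)$. A head is the derivative of $f(Z^\top\theta)$ with respect to $\theta$ in the direction $v$, so $F$ has the same symmetry. Setting $\beta_a=0$ for $a>d_1$, we have
$$\partial_{am}M_{il}=\mathbb E\big[\bar q_i(\partial_{Z_{am}}+\beta_a\partial_{y_m})\partial_{y_l}F\mid X\big],$$
which is symmetric in $(l,m)$. This proves part 2.

Without biases, $F(tZ,q/t)=tF(Z,q)$. Scaling $(X,\varepsilon)$ by $t$ scales $Z$ by $t$. Differentiating at $t=1$ proves part 3. ∎

**Proof of Theorem 3.3.** Here $X=X_1$ and $q=\bar q$. Put $A=d+L+1+\xi$, $F_0=q^\top Xy/A$ and $\varrho=\beta^\top q-F_0$. Then $F_0$ is the best GD step, and $\|\varrho\|^2=d(d+1+\xi)/A$.

By (6),
$$-A\,\mathbb E[\varrho F]=\langle M,\,XX^\top X-(d+L+1)X\rangle=\langle M,{:}XX^\top X{:}\rangle.$$
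By (3) and the curl-free property, this equals
$$\sum_{i,a,l,m}\mathbb E\,\partial_{il}\partial_{al}\partial_{am}M_{im}=\sum_{i,a,l,m}\mathbb E\,\partial_{il}\partial_{am}^2M_{il}=\big\langle M,(|X|^2-dL-2)X\big\rangle.$$
By (6) again, the last expression is $\mathbb E[\beta^\top q\,(|X|^2-dL-2)F]$.

Multiply (5) by $\beta^\top q$ and integrate by parts. This gives
$$\mathbb E\big[\beta^\top q\,(|X|^2-dL)F\big]=\mathbb E\big[\beta^\top q\,(|q|^2-d-|\varepsilon|^2+L)F\big].$$
Hence $\mathbb E[\varrho F]=\mathbb E[\tilde\varrho F]$, where
$$\tilde\varrho=-\frac{\beta^\top q}{A}\big(|q|^2-d-2-|\varepsilon|^2+L\big),\qquad\|\tilde\varrho\|^2=\frac{2d(d+L+2)}{A^2}.$$
The same identity holds for $F_0$, which is a head with $f(s)=|s|^2/2$. Therefore
$$\|\beta^\top q-F\|^2=\|\varrho\|^2-2\langle\tilde\varrho,F-F_0\rangle+\|F-F_0\|^2\ge\|\varrho\|^2-\|\tilde\varrho\|^2.$$
The lower bound follows from
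$$\frac{\|\tilde\varrho\|^2}{\|\varrho\|^2}\le\frac{2(d+L+2)}{(d+L+1)(d+1)}\le\frac2d.$$

For the upper bound, let $\Pi=I_L-\mathbf 1\mathbf 1^\top/L$. As $\eta\to0$, dominated convergence gives
$$\frac L\eta\,y^\top\big[\mathrm{softmax}(\eta X_1^\top\bar q)-\mathrm{softmax}(0)\big]\to\bar q^\top X_1\Pi y\quad\text{in }L^2.\tag{7}$$
Let the columns of $V\in\mathbb R^{L\times(L-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $X'=XV$ and $y'=V^\top y$ follow the same model with $L-1$ examples, and the limit in (7) is $\bar q^\top X_1'y'$. Its best multiple has $\mathcal R=(d+1+\xi)/(A-1)$. ∎

## Appendix C. The Lower Bound

### C.1 A Basis for Curl-Free Matrices

Average $S_1^\top M(SXO^\top)O$ over orthogonal matrices $S=\mathrm{diag}(S_1,S_0)$ and $O\in\mathbb R^{L\times L}$. This preserves the curl-free property. By convexity, it increases neither $\mathcal Q(M)$ nor $\|X\cdot\nabla M\|$. We call the average *equivariant*.

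For a polynomial map $Y$ from $x=(x_1,x_0)\in\mathbb R^{d_1+d_0}$ to $\mathbb R^{d_1}$, put
$$P_Y(X)=\mathbb E_\omega[Y(X\omega)\,\omega^\top],\qquad\omega\sim\mathcal N(0,I_L).$$
Let $\tau_k=\mathbb E(\omega^\top\omega')^{2k}$ for an independent copy $\omega'$, so that $\tau_{k+1}=(2k+1)(L+2k)\tau_k$.

Suppose $Y,Y'$ are homogeneous of degree $n$. As polynomials in $X$, they satisfy $(Y(X\omega),Y'(X\omega'))=(\omega^\top\omega')^n(Y,Y')$. Also $\mathbb E[|\omega|^2f(\omega)]=(L+\deg f)\,\mathbb Ef(\omega)$ for homogeneous $f$. For $n=2k+1$ these facts give
$$(P_Y,P_{Y'})=\tau_{k+1}(Y,Y'),\qquad\Delta P_Y=(L+2k)P_{\Delta Y}.\tag{8}$$
In particular, $Y\mapsto P_Y$ is injective in odd degrees.

For $0\le j\le k$ define
$$Y_{kj}(x)=x_1|x_1|^{2j}|x_0|^{2(k-j)},\qquad\nu_{kj}=\tau_{k+1}(Y_{kj},Y_{kj}),\qquad e_{kj}={:}P_{Y_{kj}}{:}\big/\sqrt{\nu_{kj}}.$$
If $d_0=0$, keep only $j=k$. The $e_{kj}$ are orthonormal, since their degrees in $(X_1,X_0)$ differ. The first is $e_{00}=X_1/\sqrt{d_1L}$.

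**Lemma C.1.** *An equivariant curl-free $M$ has an expansion $M=\sum z_{kj}e_{kj}$.*

*Proof.* The tensor $\mathbb E\,\partial_{a_1l_1}\cdots\partial_{a_nl_n}M_{il_0}$ is unchanged when $l_0$ is swapped with any $l_t$. It is therefore symmetric in $l_0,\dots,l_n$. It is also invariant under orthogonal transformations of these indices. So for fixed $i,a_1,\dots,a_n$, it vanishes if $n$ is even and is a multiple of $\mathbb E\,\omega^{\otimes(n+1)}$ if $n$ is odd.

Thus the Hermite component of degree $2k+1$ is ${:}P_Y{:}$ for a homogeneous $Y$ of that degree. Equivariance gives $Y(Sx)=S_1Y(x)$. Such a map is $x_1$ times a polynomial in $|x_1|^2$ and $|x_0|^2$. ∎

**Lemma C.2.** *Up to symmetry, the only nonzero inner products among the matrices $e_{kj}X_1^\top$ are*
$$\|e_{kj}X_1^\top\|^2=d_1+2j+1+(L+2k)\frac{2j+1}{2k+1},$$
$$\langle e_{kj}X_1^\top,e_{k+1,j+1}X_1^\top\rangle=\sqrt{\frac{2j+2}{2k+3}(d_1+2j+2)(L+2k+2)}.$$
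*Moreover, for $M=\sum z_{kj}e_{kj}$,*
$$\langle\Delta M,e_{kj}\rangle=\sqrt{\frac{2(L+2k+2)}{2k+3}}\Big[\sqrt{(j+1)(d_1+2j+2)}\,z_{k+1,j+1}+\sqrt{(k-j+1)(d_0+2k-2j)}\,z_{k+1,j}\Big].\tag{9}$$

*Proof.* Let $\Delta_1,\Delta_0$ be the Laplacians in $x_1,x_0$. Direct differentiation gives $\Delta_1Y_{k+1,j+1}=c_1Y_{kj}$ and $\Delta_0Y_{k+1,j}=c_0Y_{kj}$, where
$$c_1=2(j+1)(d_1+2j+2),\qquad c_0=2(k-j+1)(d_0+2k-2j).$$
These Laplacians are adjoint to multiplication by $|x_1|^2$ and $|x_0|^2$. Hence
$$\frac{\nu_{k+1,j+1}}{\nu_{kj}}=(2k+3)(L+2k+2)c_1,\qquad\frac{\nu_{k+1,j}}{\nu_{kj}}=(2k+3)(L+2k+2)c_0.$$
Since $\Delta$ commutes with Wick ordering, (8) now gives (9).

By (3), column $a$ of ${:}P_{Y_{kj}}{:}\,X_1^\top$ is
$${:}\mathbb E_\omega(x_aY_{kj})(X\omega){:}+(L+2k)\,{:}\mathbb E_\omega(\partial_aY_{kj})(X\omega){:}.$$
The two terms have degrees $2j+2$ and $2j$ in $X_1$, and both have degree $2(k-j)$ in $X_0$. This identifies the nonzero inner products. For $Y=Y_{kj}$, summing over $a\le d_1$ gives
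$$\sum_a(\partial_aY,\partial_aY)=(2j+1)(Y,Y),\qquad\sum_a(x_aY,x_aY)=(d_1+2j+1)(Y,Y),$$
which yields the diagonal entries. Before normalization, the off-diagonal entry is
$$(L+2k+2)\,\tau_{k+1}\sum_a(x_aY_{kj},\partial_aY_{k+1,j+1})=\frac{\nu_{k+1,j+1}}{2k+3}.$$
Dividing by $\sqrt{\nu_{kj}\nu_{k+1,j+1}}$ finishes the proof. ∎

### C.2 The Limiting Quadratic Problem

Put $\mathfrak q(M,N)=(\langle MX_1^\top,NX_1^\top\rangle+\xi\langle M,N\rangle)/d_1$. Then
$$\mathcal Q(M)=1-2\sqrt{L/d_1}\,z_{00}+\mathfrak q(M,M).$$
By Lemma C.2, the matrix of $\mathfrak q$ converges entrywise to the symmetric matrix $\mathcal J$ whose nonzero entries are
$$\mathcal J_{kj,kj}=\phi+\alpha\frac{2j+1}{2k+1},\qquad\mathcal J_{kj,(k+1)(j+1)}=\sqrt{\alpha\frac{2j+2}{2k+3}}.$$
It is bounded on $\ell^2$. It satisfies $\mathcal J\succeq\phi-1>0$, because $\mathfrak q(M,M)\ge\xi\|M\|^2/d_1$. Define
$$\mathcal Q_\infty(z)=1-2\sqrt\alpha\,z_{00}+z^\top\mathcal Jz.$$

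For $0<p<1$, let $\mathcal H_p\subset\ell^2$ consist of the solutions of
$$\sqrt{(j+1)(1-p)}\,z_{k+1,j+1}+\sqrt{(k-j+1)p}\,z_{k+1,j}=0\qquad(0\le j\le k).\tag{10}$$
At each level $k$ the solutions form a line, spanned by the unit vector
$$u^{(k)}_{kj}=(-1)^{k-j}\sqrt{\tbinom kjp^j(1-p)^{k-j}}.$$
The binomial mean $kp$ and the identity $(j+1)\binom{k+1}{j+1}=(k+1)\binom kj$ give
$$u^{(k)\top}\mathcal Ju^{(k)}=A_k,\qquad u^{(k)\top}\mathcal Ju^{(k+1)}=\sqrt{B_{k+1}}.$$

By successive Schur complements, the minimum of $\mathcal Q_\infty$ on the span of $u^{(0)},\dots,u^{(K)}$ is (2) truncated at $A_K$. These minima decrease to the minimum on $\mathcal H_p$. Thus (2) converges, and
$$\min_{\mathcal H_p}\mathcal Q_\infty=R(\alpha,\phi,p),\qquad\min_{\ell^2}\mathcal Q_\infty=R(\alpha,\phi,1).\tag{11}$$
The second equality holds because the coordinates with $j=k$ form an invariant block of $\mathcal J$. This block contains $z_{00}$ and has the entries $A_k,\sqrt{B_k}$ with $p=1$. For $p=0$ the fraction terminates.

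### C.3 Lower Bounds in Theorems 3.1 and 4.1

Take any sequence of models (4). We may assume $\mathcal R(F)\le1$. Then $\mathbb EF^2\le4d_1$ and $\|M\|^2\le d_1/\xi=O(1)$. Let $\bar M$ be the equivariant average of $M$. Pass to a subsequence along which $\mathcal R(F)$ tends to its lower limit and each coordinate of $\bar M$ converges. By Fatou's lemma, the limit $z$ is in $\ell^2$.

For a fixed, finitely supported vector $n$, put $N=\sum n_{kj}e_{kj}$. We have $\mathfrak q(\bar M,\bar M)\ge2\mathfrak q(\bar M,N)-\mathfrak q(N,N)$. The right side involves finitely many coordinates and tends to $2z^\top\mathcal Jn-n^\top\mathcal Jn$. Letting $n\to z$ in $\ell^2$ gives
$$\liminf\mathcal R(F)\ge\mathcal Q_\infty(z).$$
With (11), this is the lower bound in Theorem 4.1.

Now suppose there are no biases. Theorem 3.3 covers $I=1$, so assume $0<p<1$. Apply $X\cdot\nabla_X$ to the second identity in (6), use (5), and integrate by parts:
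$$\sqrt\xi\;X\cdot\nabla M=\mathbb E[\bar q\varepsilon^\top wF\mid X],\qquad w=1+|q|^2-d-|\varepsilon|^2+L.$$
The variables $\bar q_i\varepsilon_lw$ are orthogonal by sign symmetry, and each has second moment $O(d)$. Bessel's inequality gives $\|X\cdot\nabla M\|^2\le O(d)\,\mathbb EF^2/\xi=O(d)$. The same bound holds for $\bar M$.

By (3),
$$\langle X\cdot\nabla\bar M,e_{kj}\rangle=(2k+1)\langle\bar M,e_{kj}\rangle+\langle\Delta\bar M,e_{kj}\rangle.$$
Hence $\langle\Delta\bar M,e_{kj}\rangle=O(\sqrt d)$. Dividing (9) by $d$ and taking the limit gives (10). So $z\in\mathcal H_p$, and (11) gives $\liminf\mathcal R(F)\ge R(\alpha,\phi,p)$. Summing over tasks proves the lower bound in Theorem 3.1. ∎

## Appendix D. Combining Temperatures

For $s\in\mathbb R^L$, put $f_r(s)=r^{-1}\log\sum_le^{rs_l}$ and $f_0(s)=\mathbf 1^\top s/L$. Then $\nabla f_r(s)=\mathrm{softmax}(rs)$. For a fixed $k$, put
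$$f^\circ(s)=(|\Pi s|^2/L)^{k+1}.$$
Let $|\cdot|_1$ denote the sum of the absolute entries of a tensor. For $n\ge1$,
$$|\nabla^nf_r|_1\le C_n(1+r)^{n-1},\qquad|\nabla^nf^\circ|_1\le C_{n,k}(1+|s|^2/L)^{k+1}.\tag{12}$$
For the first bound, $\nabla^nf_r$ is $r^{n-1}$ times a cumulant tensor of a random coordinate vector, whose moment tensors all have $|\cdot|_1=1$. The second follows from the Leibniz rule and $|\Pi s|^2/L=|s|^2/L-(\mathbf 1^\top s/L)^2$.

Let $a>0$ solve $Le^{-a^2/2}=\sqrt{2\pi}\,a$, and put $\delta=a^{-2}$. Then $a^2\sim2\log L$.

**Lemma D.1.** *For each $N\ge2$ there are $J$ and $m_1,\dots,m_J\in(0,1)$ with the following property. Put $r_0=0$ and $r_i=a/m_i$. For each fixed $k$ and all large $L$, there are weights $w_0,\dots,w_J$ of polylog size such that $\psi=\sum_iw_if_{r_i}-f^\circ$ satisfies*
$$\mathbb E\,\nabla^n\psi(s)=0\quad\text{for }1\le n\le N,\qquad s\sim\mathcal N(0,I_L).$$

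The proof uses **Hölder's theorem** (Hölder, 1887): there is no nonzero polynomial $P$ with $P(x,\Gamma(x),\Gamma'(x),\dots,\Gamma^{(n)}(x))\equiv0$.

*Proof.* **Step 1: A linear system of fixed size.** For a partition $\kappa=(\kappa_1,\dots,\kappa_j)$, write $\partial^\kappa=\partial_1^{\kappa_1}\cdots\partial_j^{\kappa_j}$ and $|\kappa|=\sum_i\kappa_i$. Since $\psi$ is symmetric, it suffices to consider these derivatives. Let $\mathcal K$ be the set of nonempty partitions with $|\kappa|\le N$ and all parts at least 2. Put $J=|\mathcal K|$.

The choice $w_0=-\sum_{i\ge1}w_i$ handles $n=1$. Since $\sum_l\partial_l\psi$ is constant, every nonempty $\kappa$ satisfies
$$(L-j)\,\mathbb E\,\partial^{(\kappa,1)}\psi=-\sum_{i\le j}\mathbb E\,\partial_i\partial^\kappa\psi.$$
By induction on the number of parts, it is enough to solve
$$\sum_{i=1}^Jw_i\,L^j\,\mathbb E\,\partial^\kappa f_{r_i}=L^j\,\mathbb E\,\partial^\kappa f^\circ\qquad(\kappa\in\mathcal K),\tag{13}$$
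where $j$ is the number of parts of $\kappa$. The right side is $O(1)$ by (12), because at least $\binom Lj$ entries of $\mathbb E\nabla^{|\kappa|}f^\circ$ equal $\mathbb E\,\partial^\kappa f^\circ$.

**Step 2: An integral formula.** Fix $m\in(0,1)$ and $r=a/m$. Let $g,g_1,\dots,g_L$ be independent standard Gumbel variables. Up to an additive constant, $f_r(s)=\mathbb E_g\max_l(s_l+g_l/r)$. Let $\mathsf P$ be the distribution function of $s_1+g/r$. Then
$$\mathbb Ef_r(s+h)=\text{const}+\int\Big(\mathbf 1_{u>0}-\prod_l\mathsf P(u-h_l)\Big)du.$$

Put $\zeta=mg-\log\Gamma(1-m)$, so that $\mathbb Ee^\zeta=1$. Substitute $u=a+(x+\log\Gamma(1-m))/a$ and set $\Lambda(x)=L(1-\mathsf P(u))$. The definition of $a$ gives
$$\Lambda(x)=\mathbb E\int_{x-\zeta}^\infty e^{-v-\delta v^2/2}\,dv=e^{-x}\,\mathbb E[e^\zeta\rho(x-\zeta)],\tag{14}$$
where
$$\gamma(x)=e^{-\delta x^2/2},\qquad\rho(x)=\int_0^\infty e^{-v}\gamma(x+v)\,dv,\qquad\rho-\rho'=\gamma.$$
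Differentiating at $h=0$ yields $L^j\,\mathbb E\,\partial^\kappa f_r=\pm a^{|\kappa|-1}C_\kappa(m)$. The sign depends only on $\kappa$, and
$$C_\kappa(m)=\int(1-\Lambda/L)^{L-j}\prod_{i\le j}\Lambda^{(\kappa_i)}\,dx.$$

**Step 3: Expansion in powers of $\delta$.** Let $\mathcal P=e^{-x}\,\mathbb R[x,e^{-x}]$, and put $\mathcal I(P)=\int\exp(-e^{-x})P\,dx$ for $P\in\mathcal P$. Extend $\mathcal I$ coefficientwise to formal Laurent series in $\delta$. For a formal series $\Lambda\in\mathcal P[[\delta]]$ with constant term $e^{-x}$, define
$$T_\kappa[\Lambda]=\mathcal I\Big(\exp(e^{-x}-\Lambda)\prod_i\Lambda^{(\kappa_i)}\Big)\in\mathbb R[[\delta]].$$
The Taylor series of (14) in $\delta$ is $\Lambda_*+U_\mu$, where
$$\Lambda_*=e^{-x}\rho,\qquad U_\mu=e^{-x}\sum_{i\ge1}\frac{(-1)^i\mu_i}{i!}\rho^{(i)},\qquad\mu_i=\mu_i(m)=\mathbb E[\zeta^ie^\zeta].$$
The coefficient of $\delta^n$ in $\rho$ is a polynomial of degree $2n$. So each coefficient of $T_\kappa[\Lambda_*+U_\mu]$ is a polynomial in finitely many $\mu_i$.

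We claim that this series is an asymptotic expansion of $C_\kappa(m)$ to all orders. From (14), uniformly in $\delta\in[0,1]$,
$$|\partial_\delta^n\partial_x^i\Lambda|\le Ce^{-x}(1+|x|)^{2n+i},\qquad\Lambda(x)\ge ce^{-x/2}\quad\text{for }-1/\delta\le x\le0.\tag{15}$$
For the second bound, restrict (14) to $\zeta\ge0$ and $v\in[x,x+1]$.

On $x<-1/\delta$, monotonicity gives $\Lambda\ge ce^{1/(2\delta)}$. Each $\Lambda^{(i)}$ with $i\ge1$ has supremum norm and $L^1$ norm $O(e^{1/\delta})$, since $-\Lambda'$ is a mixture of translates of $e^{-x-\delta x^2/2}$. Also $(1-\Lambda/L)^{L-j}\le e^{-\Lambda/2}$ for $L\ge2j$. This region therefore contributes $O(\delta^n)$ for every $n$.

On $x\ge-1/\delta$, use the inequality
$$|(1-\Lambda/L)^{L-j}-e^{-\Lambda}|\le L^{-1}(\Lambda^2+j\Lambda)e^{-\Lambda/2}\le CL^{-1}e^{-\Lambda/4}.$$
By (15), replacing the first factor of the integrand by $e^{-\Lambda}$ costs $O(1/L)$, which is $O(\delta^n)$ for every $n$.

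Now apply Taylor's theorem in $\delta$ to $e^{-\Lambda}\prod_i\Lambda^{(\kappa_i)}$. On this region, (15) holds at every intermediate value of $\delta$. Each remainder is thus dominated by the corresponding power of $\delta$ times a fixed integrable function. That function decays exponentially as $x\to\infty$ and doubly exponentially as $x\to-\infty$. Extending the integrals of the Taylor coefficients to all of $\mathbb R$ costs $O(\delta^n)$ for every $n$. The claim follows.

**Step 4: The functions $\mu_i(m)$ are algebraically independent over $\mathbb R$.** They are the moments of the law of $\zeta$ tilted by $e^\zeta$. With $\ell=\log\Gamma$, the cumulants of that law are
$$-m\ell'(1-m)-\ell(1-m)\qquad\text{and}\qquad(-m)^i\ell^{(i)}(1-m)\quad(i\ge2).$$
Moments and cumulants are related by an invertible polynomial map. A polynomial relation among the $\mu_i$ would therefore give an algebraic differential equation for $\ell$ over $\mathbb R(x)$. The field $\mathbb R(x,\ell,\ell',\dots)$ would then have finite transcendence degree. So would its extension by $\Gamma$, which contains all derivatives of $\Gamma$ because $\Gamma'=\ell'\Gamma$. This contradicts Hölder's theorem.

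**Step 5: Linear independence.** Let $\mathbb K=\mathbb R((\delta))$ be the field of formal Laurent series. We show that the $J$ functions $m\mapsto T_\kappa[\Lambda_*+U_{\mu(m)}]$ are linearly independent over $\mathbb K$.

Suppose $\sum_\kappa c_\kappa T_\kappa[\Lambda_*+U_{\mu(m)}]=0$ for all $m$, with the $c_\kappa$ not all zero. Multiplying by a power of $\delta$, we may assume that all $c_\kappa\in\mathbb R[[\delta]]$ and that some $c_\kappa(0)\ne0$. By Step 4, applied to each power of $\delta$, the relation holds identically in $\mu$.

For $U\in\mathcal P((\delta))$, let $T_{\kappa,n}[U]$ be the coefficient of $t^n$ in $T_\kappa[\Lambda_*+tU]$, expanded formally in $t$. It is a homogeneous polynomial map of degree $n$ over $\mathbb K$. Separating degrees in $\mu$ gives
$$\sum_\kappa c_\kappa T_{\kappa,n}[U_\mu]=0\qquad(n\ge0)\tag{16}$$
for all real, finitely supported $\mu$. This is a polynomial identity in $\mu$, so it also holds when the entries of $\mu$ lie in $\mathbb K$.

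Let $Q\in\mathbb R[x]$. The ratio $\gamma^{(i)}/\gamma$ is a polynomial in $x$ of degree $i$ with leading coefficient $(-\delta)^i$. Hence $Q\gamma$ is a finite $\mathbb K$-linear combination of the $\gamma^{(i)}$. Since $\gamma=\rho-\rho'$, the series $U=e^{-x}(Q\gamma)'$ has the form $U_\mu$ with entries in $\mathbb K$. It has no negative powers of $\delta$, and its constant term is $e^{-x}Q'$.

Insert this $U$ in (16) and take the constant term in $\delta$. With $P=\sum_\kappa c_\kappa(0)\prod_i\Lambda^{(\kappa_i)}$, we obtain
$$\int e^{-\Lambda}P\,dx=0\qquad\text{for }\Lambda=e^{-x}(1+tS),\ S\in\mathbb R[x],\tag{17}$$
coefficientwise in $t$.

Vary $S$ in the direction of another polynomial $\tilde S$ and integrate by parts. The boundary terms vanish in each coefficient. Writing $D=d/dx$, we get
$$\int e^{-x}\tilde S\,e^{-\Lambda}\mathcal E\,dx=0,\qquad\mathcal E=-P+\sum_{i\ge2}(\Lambda'-D)^i\frac{\partial P}{\partial\Lambda^{(i)}}.$$
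Each $t$-coefficient of $e^{-x}e^{-\Lambda}\mathcal E$ decays at least exponentially in both directions and has all moments zero. Its Fourier transform is analytic in a strip, so the coefficient vanishes. Thus $\mathcal E=0$ at $\Lambda=e^{-x}(1+tS)$ for every $S$. Any finite list of derivatives at $x=0$ can be prescribed by such a function. Hence $\mathcal E$ is the zero polynomial in $\Lambda',\Lambda'',\dots$

However, $P$ is nonconstant and does not involve $\Lambda'$. Let $\Lambda^{(n)}$ be the highest derivative that appears in $P$. The coefficient of $(\Lambda')^n$ in $\mathcal E$ is $\partial P/\partial\Lambda^{(n)}\ne0$. This is a contradiction.

**Step 6: Conclusion.** By Step 5, there are $m_1,\dots,m_J$ such that the matrix $(T_\kappa[\Lambda_*+U_{\mu(m_i)}])_{\kappa,i}$ has nonzero determinant in $\mathbb R[[\delta]]$. By Step 3, the real matrix $(C_\kappa(m_i))$ has bounded entries and determinant $c\,\delta^{n_0}(1+O(\delta))$ for some $c\ne0$ and $n_0\ge0$. Its inverse is $O(\delta^{-n_0})$. So (13) has a solution of polylog size. ∎

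## Appendix E. The Upper Bound

### E.1 From Polynomial Heads to Softmax Heads

With $X',y'$ as defined after (7), introduce the polynomial head
$$\mathsf h_k(\theta)=|X'^\top\theta|^{2k}\,\theta^\top X'y'=\frac{L^{k+1}}{2k+2}\,y^\top\nabla f^\circ(X^\top\theta).$$

**Lemma E.1.** *Fix $k$ and $C_0$. Let $(W,b,c)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R$ be random and independent of the data, with $\mathbb Ec^2\le d^{C_0}$. Put $\theta=Wq+b$, and form $\theta'$ from an independent copy of $(W,b,c)$ and the same $q$. Suppose the Gram matrix $\Sigma$ of $(\theta,\theta')$ satisfies $\mathbb E|\Sigma-I_2|^n=O(d^{-n/2})$ for every $n$.*

*Take the temperatures of Lemma D.1 for a sufficiently large fixed $N$. Draw $H\ge d^C$ independent copies of $(W,b,c)$, each with a uniformly chosen temperature $r^{(h)}$, where $C$ is a large constant. With probability tending to one, some linear combination of the heads $y^\top\mathrm{softmax}(r^{(h)}X^\top\theta_h)$ is within $L^2$ distance 1 of $\mathbb E_{W,b,c}[c\,\mathsf h_k(\theta)]$.*

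*Proof.* Let $n=\lfloor N/2\rfloor$ and take $\psi$ from Lemma D.1. Define
$$K(\Sigma)=\mathbb E[\nabla\psi(s)^\top\nabla\psi(s')],$$
where the pairs $(s_l,s'_l)$ are i.i.d. $\mathcal N(0,\Sigma)$. By Gaussian interpolation, differentiating $K(I_2+t(\Sigma-I_2))$ in $t$ applies the operator
$$\tfrac12\sum_l\big[(\Sigma_{11}-1)\partial_{s_l}^2+2\Sigma_{12}\partial_{s_l}\partial_{s'_l}+(\Sigma_{22}-1)\partial_{s'_l}^2\big]$$
inside the expectation.

At $t=0$ the vectors $s,s'$ are independent. By Lemma D.1, the derivatives of order less than $n$ vanish there. The derivative of order $n$ is a sum of $3^n$ contractions of a derivative tensor of $\psi(s)$ with one of $\psi(s')$. Each contraction is at most the product of the two $|\cdot|_1$ norms. Taylor's theorem and (12) give
$$|K(\Sigma)|\le\mathrm{polylog}\cdot|\Sigma-I_2|^n(1+|\Sigma|)^{2k+2}.$$

Let $\mathsf e=\mathbb E_{W,b,c}[c\,\nabla\psi(X^\top\theta)]$. By Cauchy–Schwarz,
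$$\|\mathsf e\|^2=\mathbb E[cc'K(\Sigma)]\le d^{C_0-n/2}\,\mathrm{polylog}.$$
By (12) and Cauchy–Schwarz, every fixed $L^t$ norm of $|\mathsf e|$ is at most $d^{C_0/2}\,\mathrm{polylog}$. Every fixed $L^t$ norm of $|y|^2$ is $O(d^2)$. Therefore
$$\mathbb E(y^\top\mathsf e)^2\le\|\mathsf e\|\cdot\big\||y|^2\mathsf e\big\|\le d^{C_0+2-n/4}\,\mathrm{polylog}.$$

Let $i$ be uniform on $\{0,\dots,J\}$, and consider the random head
$$(J+1)\,\frac{L^{k+1}}{2k+2}\,c\,w_i\;y^\top\mathrm{softmax}(r_iX^\top\theta).$$
Its mean differs from the target by $L^{k+1}y^\top\mathsf e/(2k+2)$. This tends to zero in $L^2$ when $n$ is large. Its second moment is at most a fixed power of $d$. So for $H\ge d^C$, the average of $H$ copies has expected squared $L^2$ distance $o(1)$ from the target. Markov's inequality finishes the proof. ∎

In the rest of this appendix, $P_Y$, $e_{kj}$ and $\mathcal Q$ refer to the model $(X',y')$ with $L-1$ examples. The limits in Appendix C are unchanged. With $n=2k+1$,
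$$\mathsf h_k(\theta)=\frac1{n!!}\,\mathbb E_\omega\big[(\theta^\top X'\omega)^n\,\omega^\top y'\big].\tag{18}$$

### E.2 Proof of Theorem 3.4 and the Upper Bound in Theorem 3.1

**The target.** Suppose first that $0<p<1$. At each level $k$, the equations $\Delta M=0$ given by (9) have a unit solution that converges to $u^{(k)}$. Write this solution as ${:}P_{Y_k}{:}$. By (8), $Y_k$ is harmonic, and ${:}P_{Y_k}{:}=P_{Y_k}$. Since $\nu_{kj}\ge1$, we have $|Y_k(x)|\le(k+1)|x|^{2k+1}$.

By Section C.2, for any $\epsilon'>0$ there are fixed $K$ and $t_0,\dots,t_K$ with
$$\lim\mathcal Q\Big(\sum_{k\le K}t_kP_{Y_k}\Big)\le R(\alpha,\phi,p)+\epsilon'.$$
For $p=0$, the same holds with $K=0$. It remains to approximate each predictor $\bar q^\top P_{Y_k}y'$ within $o(\sqrt d)$ in $L^2$.

**The target as an average of polynomial heads.** Let $\Xi$ be a standard Gaussian $d\times d$ matrix and let $n=2k+1$. Put
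$$W=\Xi/d,\qquad b=0,\qquad c=\frac{d^{k+1}}{n!}\,\mathbb E_w[\bar w^\top Y_k(\Xi w)],$$
where $w\sim\mathcal N(0,I_d)$ and $\bar w$ is its first $d_1$ coordinates. Then $\mathbb Ec^2$ is polynomially bounded. We have $\theta=|q|v/d$, where $v=\Xi q/|q|$ is standard Gaussian and independent of $q$. So the Gram condition of Lemma E.1 holds.

Given $q,v,w$, the vector $\Xi w$ is an isotropic Gaussian with mean $(w^\top q/|q|)\,v$. The mean value property and the homogeneity of $Y_k$ give
$$\mathbb E[c\mid q,v]=\frac{d^{k+1}}{n!}\,\mathbb E_w\big[(w^\top q/|q|)^n\,\bar w\big]^\top Y_k(v)=\frac{d^{k+1}\,n!!}{n!\,|q|}\,\bar q^\top Y_k(v).$$
The mean value property also gives $\mathbb E[Y_k(v)e^{v^\top x}]=e^{|x|^2/2}Y_k(x)$. Comparing terms of degree $n$, we get $\mathbb E[Y_k(v)(v^\top x)^n]=n!\,Y_k(x)$. With (18),
$$\mathbb E_\Xi[c\,\mathsf h_k(\theta)]=(|q|^2/d)^k\;\bar q^\top P_{Y_k}(X')\,y'.$$

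By Lemma C.2, $\|\bar q^\top P_{Y_k}y'\|^2=O(d)$. Since $q$ is independent of $(X',y')$, removing the factor $(|q|^2/d)^k$ changes the predictor by $O(1)$ in $L^2$.

**Conclusion.** Apply Lemma E.1 to the finitely many tasks and degrees, with one value of $N$ and the same random heads. Each task uses its own row of $U^{(h)}$. For small enough $\epsilon'$, with probability tending to one, some output weights have loss at most $\mathcal L^\star+\epsilon$.

With the $W^{(h)}$ fixed, $\mathcal L$ is a nonnegative convex quadratic function of finitely many output weights. Its gradient flow therefore converges to a minimizer. This proves Theorem 3.4 and completes the proof of Theorem 3.1. ∎

### E.3 The Upper Bound in Theorem 4.1

By (11) and the sentence after it, it suffices to approximate each $\bar q^\top e_{kk}y'$. By (8), $e_{kk}=e^{-\Delta/2}P_{Y_{kk}}/\sqrt{\nu_{kk}}$ is a combination of the $P_{Y_{jj}}$ with $j\le k$. The coefficients are polynomially bounded. So it suffices to write each $\bar q^\top P_{Y_{kk}}y'$ in the form required by Lemma E.1.

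Let $\chi\sim\mathcal N(0,1)$. Independently, let $b\sim\mathcal N(0,I_{d_1}/d_1)$ be supported on the task's coordinates. Choose $W$ so that $\theta=b+\chi\bar q/d$. The Gram condition holds.

Let $c$ be a polynomial in $\chi$ with $\mathbb E[c\chi^i]=\mathbf 1\{i=1\}$ for $0\le i\le2k+1$. It exists because the Gaussian moment matrix is invertible. Integration by parts and (18) give
$$\mathbb E[c\,\mathsf h_k(\theta)]=\frac1d\,\mathbb E_b[\bar q^\top\nabla\mathsf h_k(b)]=\frac{d_1}d\,\mathbb E_b[(\bar q^\top b)\,\mathsf h_k(b)]=\frac{\bar q^\top P_{Y_{kk}}(X')\,y'}{d\,d_1^k}.$$
Multiply $c$ by the required polynomially bounded factor and apply Lemma E.1. Using separate heads for each task and degree completes the proof. ∎

## Appendix F. Remaining Proofs

**Proof of Corollary 3.2.** Equation (11) gives $R(\alpha,\phi,1)\le R(\alpha,\phi,p)$. For $p>0$, truncation at $A_1$ gives
$$R(\alpha,\phi,p)\le1-\frac{\alpha}{A_0-B_1/A_1}<1-\frac\alpha{A_0}=R_{\rm GD}.$$

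Write $D_k=A_k-B_{k+1}/D_{k+1}$ for the denominators in (2). For $p=1$ we have $A_k=\alpha+\phi$ and $B_k<\alpha$. Let $D_*$ be the larger root of $D_*=\alpha+\phi-\alpha/D_*$, so that $R_{\rm Bayes}=1-\alpha/D_*$. Backward induction in each truncation gives $D_k\ge D_*$. Hence
$$D_0\ge\alpha+\phi-\frac{2\alpha}{3D_*}>D_*,$$
which proves the strict gap to Bayes.

For $p>0$ we have $A_k\ge\phi+\alpha p$ and $B_k\le\alpha p$. Backward induction gives $D_k\ge\alpha p$. As $\alpha\to\infty$, it follows that $D_1=\alpha(1+2p)/3+O(1)$ and
$$D_0=\alpha+\phi-\frac{2p}{1+2p}+O(1/\alpha).$$
This gives the expansion of $R=1-\alpha/D_0$. The expansion of $R_{\rm Bayes}$ follows from its formula. ∎

**Proof of Proposition 4.2.** Fix a task and condition on $q$. Choose a subspace $S\subset\mathbb R^{d_1}$ of dimension $2H+1$ that contains $\bar q$ and the task's block of every $v_h$ and $\theta_h$ in (4). Then $F$ depends on the data only through $y$, $X_0$ and the projection $X_S$ of $X_1$ onto $S$.

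Reveal also $\varsigma^2=\xi+|\beta_{S^\perp}|^2$. Given $\varsigma$, the labels follow a linear model in $X_S$ with independent $\mathcal N(0,\varsigma^2)$ noise. The posterior variance of $\beta^\top\bar q$ is
$$\bar q^\top(I_S+X_SX_S^\top/\varsigma^2)^{-1}\bar q.$$
The matrix inverse is convex, so $\mathcal R(F)\ge(1+L\,\mathbb E\varsigma^{-2})^{-1}$.

Since $|\beta_{S^\perp}|^2$ is chi-squared with $d_1-2H-1$ degrees of freedom, $\mathbb E|\beta_{S^\perp}|^{-2}=1/(d_1-2H-3)$. Concavity of $t\mapsto t/(1+\xi t)$ gives $\mathbb E\varsigma^{-2}\le1/(\xi+d_1-2H-3)$. This proves the lower bound, which tends to the loss of one GD step when $H=o(d)$.

For the matching upper bound, apply (7) to every task and share the uniform head among them. This uses $I+1$ heads. ∎
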